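\documentclass[10pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathcal{R}}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Optimal Utility Regret and Queue Length\\ in Adversarial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang and Modiano studied network utility maximization over $T$ slots against an
adversary whose only restriction is that the clairvoyant optimum has peak backlog
at most $V$. For finitely many network events, they showed that utility regret
and queue length can both be kept at $O(\sqrt{TV})$, proved a lower bound of
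$\Omega(V)$, and left the gap open. We close the gap and find that neither bound
is tight. For a fixed number of queues, at most $K$ network events, bounded
compact sets of per-slot outcomes and known $V$, the optimal worst-case value of
the larger of regret and queue length is
\[
\Theta\Big(\big(kTV^2\log\tfrac{eT}{k^2V}\big)^{1/3}\Big),
\qquad k=\min\{K,\sqrt{T/V}\}.
\]
The upper bound holds for $1\le V\le T$ and needs neither convexity nor a Slater
condition. It is attained by a proximal version of the Tracking Algorithm. The
lower bound holds for at least four queues, $K\ge7$, $10\le V\le T$ and large
$T$. In the same range, the optimal weighted sum of regret and queue length is
$\Theta((kTV^2)^{1/3})$.
\end{abstract}

\section{Introduction}
A network under attack, or one passing through a transient, has no statistics on
which a controller can rely. Its performance must be judged on the events that
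actually occur. The natural benchmark is an oracle that sees the network events
$\omega_0,\dots,\omega_{T-1}$ in advance and solves
\begin{equation}\label{eq:num}
\textbf{NUM:}\qquad
\max_{\alpha_t\in\mathcal D_{\omega_t}}\ \sum_{t=0}^{T-1}U(\alpha_t,\omega_t)
\qquad\text{s.t. every queue is empty at time }T.
\end{equation}
Here $\alpha_t$ is the control action in slot $t$ and $U$ is the utility. A causal
policy falls behind the oracle in two ways. It may collect less utility, which is
measured by its \emph{utility regret}, and it may leave packets in its queues.

Liang and Modiano \cite{LM} showed that one of these two costs is linear in $T$
when the adversary is unrestricted. They introduced the \emph{$V_T$-constrained
adversary}, which must leave the oracle a peak backlog of at most $V_T$. We write
$V$ for $V_T$. In this model they proved a lower bound of $\Omega(V)$
\cite[Theorem 5]{LM}. For a finite set of network events, they showed that the
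Tracking Algorithm has regret and queue length $O(\sqrt{TV})$
\cite[Theorem 7]{LM}. Closing the gap was posed as an open problem.

This paper determines the optimal order, including its logarithmic factor and its
dependence on the number $K$ of network events. For $1\le V\le T$ and
$1\le K\le\infty$, put
\begin{equation}\label{eq:F}
k=\min\Big\{K,\sqrt{T/V}\Big\},\quad
\Lambda=1+\ln\frac{T}{k^2V},\quad
F_0=(kTV^2)^{1/3},\quad F=F_0\Lambda^{1/3}.
\end{equation}

\subsection{Main Results}
The number of queues is treated as a constant. The outcomes available in a slot
form a compact set with fixed bounds, and the policy knows $T$ and $V$, as the
Tracking Algorithm does. The lower bounds assume $V\ge10$ and large $T$.

\begin{itemize}
\item We give a deterministic causal policy, the \emph{Proximal Tracking
Algorithm}, with utility regret at most $F$ and peak queue length $O(F)$
(Theorem~\ref{thm:upper}). For fixed $K$, this improves $O(\sqrt{TV})$ to
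$O(T^{1/3}V^{2/3}\log^{1/3}(eT/V))$. For infinite event sets the bound is
$O(\sqrt{TV})$.

\item We prove a matching lower bound of $\Omega(F)$ on the larger of regret and
queue length, for four queues and every $K\ge7$ (Theorem~\ref{thm:lowerlog} and
Corollary~\ref{cor:main}). For fixed $K$, one network is hard for all $T$ and $V$.

\item We show that giving up utility cannot, in the worst case, bring the queue
length below order $F_0$, already for two queues and $K\ge5$
(Theorem~\ref{thm:lowerq}). The weighted sum of regret and queue length, which is
the quantity bounded in \cite[Theorem 5]{LM}, can always be kept at $O(F_0)$
(Theorem~\ref{thm:sum}).
\end{itemize}

For example, let $K\ge7$ be fixed and $V=\sqrt T$. The earlier bounds were
$\Omega(T^{1/2})$ and $O(T^{3/4})$. The answer is $\Theta(T^{2/3}\log^{1/3}T)$.

\subsection{Related Work}
Adversarial queueing theory \cite{AQT} restricts the traffic injected in each time
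window. Andrews and Zhang \cite{AZ1,AZ2} allowed the adversary to set channel rates
as well. The idea of computing a good schedule in hindsight, and replaying it when
the same channel state returns, is theirs. Neely \cite{Neely} analyzed
Drift-plus-Penalty on arbitrary sample paths against benchmarks that are feasible
in every window.

The closest work is \cite{LM}; a companion paper \cite{LM2} treats queue length
without utility. The analysis of the Tracking Algorithm in \cite{LM} gives
$O(KW+TV/W)$ for window length $W$, which is at best $O(\sqrt{KTV})$. The bounds
there for Drift-plus-Penalty allow infinite event sets and balance at
$O(T^{5/6}V^{1/6})$. Dai and Huang \cite{DH} later studied adversarial utility
maximization with bandit feedback. They require a slowly varying reference policy
with positive slack, so their results do not address this gap.

The exponent $1/3$ has a precedent in a pursuit game of Rote \cite{Rote}. A
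pursuer follows an equally fast evader whose position is known up to a bounded
error. In the Euclidean plane their distance can grow as the cube root of time. It
stays bounded for polyhedral speed constraints, which Rote applies to buffer
minimization. Theorem~\ref{thm:lowerq} with one service event is a queueing
counterpart of his lower bound. The game has one fixed set of velocities and no
utility. In our problem, switching between action sets produces the factor
$k^{1/3}$, and the unobserved utility of the oracle produces the logarithm.

Several of our tools are classical. The planning step is an implicit multiplier
update, as in the method of multipliers \cite{Rock} and its exponential version
\cite{TB}. Such updates have been used online against static benchmarks
\cite{LXZ}, as have exponential Lyapunov functions \cite{SV}. Nonconvexity is
handled by the Shapley--Folkman lemma \cite{Starr}. Measuring the value of hidden
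information by the variation of a martingale goes back to repeated games with
incomplete information \cite{MZ}. What we add is the combination of implicit
updates with tracking, a penalty that yields the exact logarithm, and a network
that forces this logarithm.

\subsection{Organization of this Paper}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:VT} presents the lower
bounds and then the algorithm that attains them. Section~\ref{sec:concl}
concludes. Full proofs are in the appendices.

\section{System Model}\label{sec:model}
We use the model of \cite{LM}. There are $N$ queues and a set $\Omega$ of at most
$K$ network events, where $K=\infty$ means that $\Omega$ is arbitrary. In slot
$t\in\{0,\dots,T-1\}$ the controller sees $\omega_t\in\Omega$ and then selects
$\alpha_t\in\mathcal D_{\omega_t}$. The pair $(\alpha_t,\omega_t)$ determines a
utility, an arrival vector $a(t)$ and an offered service vector $b(t)$. With
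$g=a-b$, the backlog vector obeys
\[
Q(0)=0,\qquad Q(t+1)=[Q(t)+g(t)]^+ .
\]
Positive parts and vector inequalities are taken coordinatewise.

Utilities, arrivals and services are bounded, and we choose units so that
$U\in[0,1]$ and $a,b\in[0,1]^N$. So that maxima exist, we assume that each outcome
set
\[
\mathcal X_\omega=\{(U(\alpha,\omega),g(\alpha,\omega)):\alpha\in\mathcal D_\omega\}
\subset\R^{N+1}
\]
is nonempty and compact. It need not be convex. A \emph{network} consists of the
queues, events, actions and outcomes, all of which the controller knows. A policy
is \emph{causal} if $\alpha_t$ does not depend on events after slot $t$.

\subsection{Asymptotic Notations}
Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $N$,
and on the weight $c$ introduced below. They do not depend on the network, on $T$
or on $V$. They depend on $K$ only where we say that $K$ is fixed.

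\subsection{Performance Metrics}
\begin{definition}[Utility Regret \cite{LM}]
On a sequence of events for which \eqref{eq:num} is feasible, the utility regret
$\Reg_T^\pi$ of a policy $\pi$ is the optimal value of \eqref{eq:num} minus the
total utility collected by $\pi$.
\end{definition}

Our main criterion is $\max\{\Reg_T^\pi,\|Q^\pi(T)\|_1\}$, which is small when both
costs are small. We also consider the weighted sum $\Reg_T^\pi+c\|Q^\pi(T)\|_1$ for
a constant $c>0$. The sum is the weaker criterion, because regret can be negative
and so can offset a long queue.

\section{$V_T$-Constrained Adversary Model}\label{sec:VT}
\begin{definition}[$V$-Constrained Dynamics \cite{LM}]\label{def:V}
A sequence of $T$ events is $V$-constrained if \eqref{eq:num} has an optimal
solution whose backlog satisfies $\max_{t\le T}\|Q^*(t)\|_1\le V$. The set of
these sequences is denoted by $\mathcal V_T$.
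\end{definition}

The definition concerns an \emph{optimal} solution. A lower bound therefore has to
do more than exhibit some schedule with small backlog.

\subsection{Lower Bounds on the Tradeoffs}
The first bound involves queue length alone.

\begin{theorem}\label{thm:lowerq}
Let $d\ge1$ be an integer, $V\ge10$ and $T\ge5d^2V$. There is a network with two
queues, $d+4$ events and $U\equiv0$ in which every causal policy $\pi$ has
\[
\sup_{\mathcal V_T}\|Q^\pi(T)\|_1\ \ge\
\frac{V}{1024}\Big\lfloor\Big(\frac{dT}{5V}\Big)^{1/3}\Big\rfloor-V-1 .
\]
For $d=1$, the network can be chosen independently of $T$ and $V$.
\end{theorem}
\begin{proof}
The oracle uses one of two nearby service vectors for a long time, and its buffer
hides the choice. The policy can only hedge between them. We measure the resulting
loss with prices that follow a random walk. The details are in
Appendix~\ref{ap:lowerq}.
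\end{proof}

When regret must also be small, the adversary gains a logarithmic factor.

\begin{theorem}\label{thm:lowerlog}
There are absolute constants $c_0,C_0>0$ with the following property. For every
integer $d\ge1$ there is a network with four queues and $d+6$ events such that,
for all $V\ge10$, all $T\ge C_0d^2V$ and every causal policy $\pi$,
\[
\sup_{\mathcal V_T}\ \max\{\Reg^\pi_T,\|Q^\pi(T)\|_1\}\ \ge\
c_0\Big(dTV^2\ln\frac{T}{d^2V}\Big)^{1/3}.
\]
\end{theorem}
\begin{proof}
The price of utility now moves through logarithmically many scales. Two auxiliary
prices determine which actions are attractive, so that actions designed for one
scale do not help at another. Every action in a service slot offers the same total
service, which gives all feasible solutions of \eqref{eq:num} the same total
backlog. The details are in Appendix~\ref{ap:lowerlog}.
\end{proof}

Both theorems extend to randomized policies, with regret and queue length replaced
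by their expectations on each fixed sequence. They show that the lower bound
$\Omega(V)$ of \cite{LM} cannot be attained in general when $V=o(T)$.

\subsection{Algorithm Performance in $V_T$-Constrained Networks}
\subsubsection{Proximal Tracking Algorithm}
The Tracking Algorithm of \cite{LM} plans each window separately and permits a
violation of $V$ in each. These violations add up. We link the windows through a
virtual backlog $Z$, and penalize the value that $Z$ will have \emph{after} the
window. If the penalty varies on the scale $L$, the loss per window falls from
order $V$ to order $V^2/L$.

The algorithm has three parameters. They are a window length
$W\in\{1,\dots,T\}$, a leak $\sigma\in[0,W]$, and a penalty
$\Phi:\R^N\to[0,\infty)$. The penalty is convex and continuously differentiable,
with $\nabla\Phi\ge0$ and $\Phi(z)=\Phi(z^+)$. Consequently
$\nabla\Phi(z)=\nabla\Phi(z^+)$, and $\partial_i\Phi(z)=0$ when $z_i\le0$.

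Divide the horizon into $n=\lceil T/W\rceil\le2T/W$ windows $I_1,\dots,I_n$ of
length $W$, the last possibly shorter. Let $C_N=2(N+1)$ and $Z_0=0$. Once the
events of $I_r$ are known, its \emph{plan} is computed in three steps.

\emph{Optimization.} Find a maximizer $(\bar u_r,\bar G_r)$ of
\begin{equation}\label{eq:plan}
u-\Phi\big(Z_{r-1}+G-(\sigma+C_N)\one\big)
\qquad\text{over }(u,G)\in\sum_{t\in I_r}\conv\mathcal X_{\omega_t}.
\end{equation}
Set $Y_r=[Z_{r-1}+\bar G_r-(\sigma+C_N)\one]^+$ and $\lambda_r=\nabla\Phi(Y_r)$.

\emph{Rounding.} The Shapley--Folkman lemma \cite{Starr} states that, for
nonempty sets $A_t\subset\R^p$, each point of $\sum_t\conv A_t$ is a sum of points
$x_t\in\conv A_t$ of which at most $p$ lie outside their sets $A_t$. Apply it to
$(\bar u_r,\bar G_r)$ with $p=N+1$. Replace each exceptional summand by a
maximizer of $U-\lambda_r\cdot g$ over $\mathcal X_{\omega_t}$. This gives one
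\emph{planned action} for each slot of $I_r$. Let $(u_r,G_r)$ be the sum of their
outcomes.

\emph{Update.} Set $Z_r=[Z_{r-1}+G_r-\sigma\one]^+$.

When $K<\sqrt{T/V}$, the plans are executed in \emph{delayed mode}, shown in
Algorithm~\ref{alg}. Otherwise we use \emph{immediate mode}: we take $W=1$ and
execute each planned action in its own slot. This is causal because $\omega_t$ is
seen before $\alpha_t$ is chosen.

\begin{algorithm}[ht]
\caption{Proximal Tracking Algorithm (delayed mode)}\label{alg}
\begin{algorithmic}[1]
\STATE For each $\omega\in\Omega$, fill an action queue $\mathcal Q_\omega$ with
$W$ copies of an action that maximizes $U(\cdot,\omega)$.
\FOR{$r=1,\dots,n$}
\STATE In each slot $t\in I_r$, remove the first action of
$\mathcal Q_{\omega_t}$ and execute it.
\STATE At the end of $I_r$, compute its plan and $Z_r$.
\STATE For each $t\in I_r$, append the action planned for slot $t$ to
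$\mathcal Q_{\omega_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each action queue holds exactly $W$ actions at the start of every window, so an
action is always available.

\subsubsection{Regret and Queue Length}
\begin{theorem}\label{thm:upper}
Let $1\le V\le T$ and $1\le K\le\infty$. With parameters depending only on $N$,
$K$, $T$ and $V$, the Proximal Tracking Algorithm satisfies
\[
\Reg_T\le F,\qquad \max_{t\le T}\|Q(t)\|_1=O(F)
\]
on every $V$-constrained sequence of every network with at most $K$ events.
\end{theorem}
\begin{proof}
We apply a potential to the difference between the virtual backlog and the
oracle's backlog. The algorithm knows this difference up to $O(V)$, and the leak
absorbs the resulting error. The penalty is exponential at first and then steepens
like a barrier. The details are in Appendix~\ref{ap:upper}.
\end{proof}

The proof gives two further facts. First, the bounds hold against any action
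sequence with peak backlog at most $V$, whether or not it solves \eqref{eq:num}.
Second, suppose that $K$ is fixed and $V\le T^{1-\delta}$ for a fixed $\delta>0$.
Then the regret can be reduced to at most $1$ while the queue length remains
$O(F)$, with a constant depending on $K$ and $\delta$.

For the weighted sum, the logarithm disappears.

\begin{theorem}\label{thm:sum}
Fix $c>0$. Under the assumptions of Theorem~\ref{thm:upper}, another choice of
parameters gives $\Reg_T+c\|Q(T)\|_1\le CF_0$ on every $V$-constrained sequence,
where $C$ depends only on $N$ and $c$.
\end{theorem}
\begin{proof}
We use no leak and a penalty whose slope is capped at $c$. The details are in
Appendix~\ref{ap:sum}.
\end{proof}

Together, the four theorems give the main result.

\begin{corollary}\label{cor:main}
Fix $N\ge4$ and $c>0$. Let $7\le K\le\infty$, $10\le V\le T$ and $T\ge T_0$, where
$T_0$ is an absolute constant. Then
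\begin{align*}
\sup_{\rm networks}\ \inf_\pi\ \sup_{\mathcal V_T}\
\max\{\Reg_T^\pi,\|Q^\pi(T)\|_1\}&=\Theta(F),\\
\sup_{\rm networks}\ \inf_\pi\ \sup_{\mathcal V_T}\
\big(\Reg_T^\pi+c\|Q^\pi(T)\|_1\big)&=\Theta(F_0),
\end{align*}
where the networks have $N$ queues and at most $K$ events, and $\pi$ ranges over
causal policies that may depend on the network, $T$ and $V$.
\end{corollary}
\begin{proof}
Theorems~\ref{thm:upper} and~\ref{thm:sum} give the upper bounds. For the lower
bounds, add unused queues as needed. Let $C_1\ge C_0$ be a large absolute constant
and $T_0=10C_1$.

If $V\le T/C_1$, take $d=\min\{K-6,\lfloor\sqrt{T/(C_1V)}\rfloor\}$. Then
$1\le d\le k$ and $d=\Theta(k)$. Also
$\ln(T/(d^2V))\ge\max\{1,\Lambda-1\}\ge\Lambda/2$, so Theorem~\ref{thm:lowerlog}
gives $\Omega(F)$. In Theorem~\ref{thm:lowerq} the regret is zero, and for large
$C_1$ the leading term is at least $2(V+1)$. This gives $\Omega(F_0)$.

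If $V>T/C_1$, then $F_0\le F=O(T)$. Every $(T/C_1)$-constrained sequence is
$V$-constrained, so the first case gives $\Omega(T)$ for both criteria.
\end{proof}

\subsection{Discussions}
\subsubsection{Dependence on the Network}
Up to the logarithm, the optimal cost grows as $K^{1/3}$ until $K$ reaches
$\sqrt{T/V}$. From then on it is $\Theta(\sqrt{TV})$. These are worst cases over
networks. The hard networks that are independent of $T$ and $V$ have infinite
action sets, which the model of \cite{LM} allows. Particular networks can be
easier, as Rote's polyhedral result illustrates. We have not optimized constants,
and $C_0$ is very large.

\subsubsection{Knowledge of $V$}
No policy attains $O(F)$ for all $V$ at once, even for one queue and three events.
Let the first event allow any admission $a\in[0,1]$, with utility $\sqrt a$ and no
service. Let the second serve one unit, and let the third be idle. Neither of these
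two earns utility. Take $T$ to be an even square, and begin with $T/2$ admission
slots. Suppose that the policy admits a total of $A$, so that it earns at most
$\sqrt{AT/2}$.

If all remaining slots are idle, the sequence is $V$-constrained for every $V$,
and the final queue is $A$. If exactly $\sqrt T$ of them are service slots and the
rest are idle, the sequence is $\sqrt T$-constrained, and the oracle earns
$T^{3/4}/\sqrt2$. So either the queue is at least $\sqrt T/4$ on the first
sequence, or the regret is at least $T^{3/4}/\sqrt8$ on the second. Up to
logarithms, $F$ is only $T^{1/3}$ for $V=10$ and $T^{2/3}$ for $V=\sqrt T$.

\section{Conclusions}\label{sec:concl}
We have closed the gap left in \cite{LM} for the $V_T$-constrained adversary. For
fixed $N\ge4$ and $K\ge7$, known $V\in[10,T]$ and large $T$, the best simultaneous
worst-case guarantee on regret and queue length is
$\Theta(T^{1/3}V^{2/3}\log^{1/3}(eT/V))$. The square-root rate is the right one
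only when the number of events is of order $\sqrt{T/V}$ or more. One planning
rule attains the optimal order throughout.

\appendices
\section{Proof of Theorem \ref{thm:lowerq}}\label{ap:lowerq}
We first prove a lemma that serves for both lower bounds. A \emph{test network}
has the following events.
\begin{itemize}
\item An \emph{idle} event, in which nothing happens.
\item For each queue $i$, an \emph{arrival} event that adds one unit to queue $i$.
\item A \emph{drain} event that offers any $b\ge0$ with $\|b\|_1=1$.
\item \emph{Service} events. Such an event $\omega$ offers a compact set
$\mathcal Y_\omega$ of pairs $y=(U,b)$.
\end{itemize}
Arrivals occur only in arrival events, and utility is earned only in service
events. The network is of \emph{type I} if $U\equiv0$. It is of \emph{type II} if
$\|b\|_1=1$ for all outcomes of all service events. Put
$\mathcal Y_{\rm idle}=\{0\}$ and
$h_\omega(\mu)=\max_{y\in\mathcal Y_\omega}\mu\cdot y$.

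\begin{lemma}\label{lm:mart}
Consider a test network of type I or II. Let $\mu_r=(s_r,\lambda_r)\in\R\times\R^N$,
$0\le r\le n$, be a martingale for a filtration $(\mathcal F_r)$ on a finite
probability space, with $s_0=1$ and $s_r\ge0$. In type I, assume also that
$\lambda_r\ge0$.

For $1\le r\le n$, let $\bar\omega_r$ be a service or idle event, and let
$y_r^\pm=(U_r^\pm,b_r^\pm)\in\mathcal Y_{\bar\omega_r}$. Assume that these are
$\mathcal F_{r-1}$-measurable and that $\|b_r^+-b_r^-\|_\infty\le\delta$. Let
$y_r\in\{y_r^+,y_r^-\}$ be $\mathcal F_r$-measurable, and put
\[
\Gamma=\sum_{r=1}^n\E\big[\mu_r\cdot y_r-h_{\bar\omega_r}(\mu_{r-1})\big].
\]
Let $\ell\ge1$ be an integer with
\begin{equation}\label{eq:fit}
N(\ell\delta+2)\le V,\qquad (N+1)n\ell+V+1\le T.
\end{equation}
If a causal policy has $\Reg_T\le\rho$ and $\|Q(T)\|_1\le q$ throughout
$\mathcal V_T$, then
\[
\rho+2(q+V+1)\,\E\|\lambda_n\|_\infty\ \ge\ \ell\,\Gamma .
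\]
\end{lemma}
\begin{proof}
\emph{The sequence.} We build a random event sequence together with a reference
schedule. There are $n$ rounds, each made of $\ell$ cycles of $N+1$ slots. In round
$r$, the last slot of every cycle has event $\bar\omega_r$, and the reference
schedule chooses $y_r$ there.

To define the other slots, follow two hypothetical backlogs $Q^{(+)}$ and
$Q^{(-)}$. Both start the round at the reference backlog and receive the same
arrivals. They are served by $b_r^+$ and $b_r^-$ respectively. Slot $i\le N$ of a
cycle is an arrival to queue $i$ if $\min\{Q_i^{(+)},Q_i^{(-)}\}<1$, and is idle
otherwise. The reference backlog coincides with one of the two throughout the
round. All events of round $r$ are $\mathcal F_{r-1}$-measurable.

Before the last slot of a cycle, every coordinate of both backlogs is at least
$1$. No offered service is therefore wasted, and
$|Q_i^{(+)}-Q_i^{(-)}|\le\ell\delta$ during the round. A coordinate increases only
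through an arrival, after which it is at most $2+\ell\delta$. By \eqref{eq:fit},
the total reference backlog never exceeds $V$.

Let $P$ be the reference backlog at time $T'=(N+1)n\ell$. Append
$\lceil\|P\|_1\rceil\le V+1$ drain slots, in which the reference schedule chooses
$b=P/\|P\|_1$. Make all remaining slots idle. The reference schedule is then
feasible for \eqref{eq:num}.

\emph{The sequence is $V$-constrained.} In type I every feasible schedule is
optimal. In type II, $\|P\|_1$ is an integer, so the reference schedule wastes no
service in the drain slots either. Hence total offered service equals total
arrivals. The arrivals and the total offered service in each slot do not depend on
the schedule. It follows that every feasible schedule wastes no service, and has
the same total backlog as the reference schedule at all times. An optimal schedule
exists by compactness, and its peak backlog is at most $V$.

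\emph{The loss.} Let $y_t^\pi$ be the pair chosen by the policy in slot $t$, and
define
\[
(X_0,X)=\sum_{r=1}^n\sum_t\,(y_r-y_t^\pi)\in\R\times\R^N,
\]
where $t$ runs over the last slots of the $\ell$ cycles of round $r$. The oracle
earns at least as much as the reference schedule, so $X_0\le\rho$.

Up to time $T'$, the arrivals to each queue are at least the reference service to
it. Thus $Q^\pi(T')\ge X$. The drain slots remove at most $V+1$ units, so
$\|X^+\|_1\le q+V+1$. In type I we have $\lambda_n\ge0$, and in type II we have
$\sum_iX_i=0$. In both cases
$\lambda_n\cdot X\le2\|\lambda_n\|_\infty\|X^+\|_1$. Since $s_n\ge0$ and
$\E s_n=1$,
\begin{equation}\label{eq:above}
\E[\mu_n\cdot(X_0,X)]\le\rho+2(q+V+1)\E\|\lambda_n\|_\infty .
\end{equation}

For $t$ in round $r$, causality makes $y^\pi_t$ measurable with respect to
$\mathcal F_{r-1}$. Therefore
\[
\E[\mu_n\cdot y_t^\pi]=\E[\mu_{r-1}\cdot y_t^\pi]\le\E h_{\bar\omega_r}(\mu_{r-1}),
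\qquad \E[\mu_n\cdot y_r]=\E[\mu_r\cdot y_r].
\]
So the left side of \eqref{eq:above} is at least $\ell\Gamma$.

For a randomized policy, the coins are independent of the martingale. Average over
them first to obtain \eqref{eq:above}, and condition on them for the last step.
\end{proof}

\begin{lemma}\label{lm:walk}
Run a simple symmetric random walk from $0$ for $M^2$ steps, stopping early if it
reaches $\pm M$. The number $\tau$ of steps taken satisfies $\E\tau\ge M^2/2$.
\end{lemma}
\begin{proof}
Let $p$ be the probability of reaching $\pm M$. By optional stopping, $\E\tau$
equals the expected square of the final position, which is at least $pM^2$. Also
$\E\tau\ge(1-p)M^2$. Add the two inequalities.
\end{proof}

We now prove Theorem~\ref{thm:lowerq}. Let
$M=\lfloor(dT/(5V))^{1/3}\rfloor\ge d$ and
\[
b(x)=\Big(\frac{1-x^2}{4},\ \frac x2\Big),\qquad 0\le x\le1 .
\]
Take a type I network with two queues and $d$ service events, indexed by the
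residues modulo $d$. Event $j$ offers $b(x)$ for every $x\in[0,1]$ of the form
$\frac12+\frac{m'+d/2}{4M}$ with $m'\equiv j\pmod d$. For $d=1$, let the event
offer the whole curve instead, so that the network does not depend on $T$ or $V$.

There are $n=M^2$ rounds. Let $m$ follow the walk of Lemma~\ref{lm:walk}, and use
the prices $s=1$ and $\lambda=(1,\theta)$, where $\theta=\frac12+\frac m{4M}$. In a
round that starts with $|m|<M$, use event $m\bmod d$ and the vectors
$b^\pm=b(\theta\pm\frac d{8M})$. Choose between them by the sign $\xi$ of the
walk's next step. After absorption, use the idle event. We may take
$\delta=d/(8M)$.

We have
\[
\lambda\cdot b(x)=\tfrac14\big(1+\theta^2-(x-\theta)^2\big).
\]
For $d\ge2$, the points $\theta\pm d/(8M)$ are the available points nearest to
$\theta$, so both $b^\pm$ are optimal at the current prices. For $d=1$, both fall
short of the optimum by $1/(256M^2)$. The change of prices during the round
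contributes
\[
\E\Big[\frac{\xi}{4M}\cdot\frac12\Big(\theta+\frac{\xi d}{8M}\Big)\Big]=\frac d{64M^2}.
\]
Each step of the walk thus adds at least $d/(128M^2)$ to $\Gamma$.
Lemma~\ref{lm:walk} gives $\Gamma\ge d/256$.

Take $\ell=\lfloor VM/d\rfloor\ge VM/(2d)$. Then $2(\ell\delta+2)\le V/4+4\le V$
and $3n\ell+V+1\le5M^3V/d\le T$, so \eqref{eq:fit} holds. Lemma~\ref{lm:mart} with
$\rho=0$ and $\|\lambda_n\|_\infty=1$ yields $2(q+V+1)\ge VM/512$, as
claimed.\qed

\section{Proof of Theorem \ref{thm:lowerlog}}\label{ap:lowerlog}
\emph{Prices.} For each integer $J\ge1$, put
\[
M_J=d\,2^{20J},\qquad \epsilon_J=\frac{d}{2JM_J}=\frac{2^{-20J}}{2J}.
\]
Define $\zeta(\pm1)=1$ and $\zeta(\pm2)=-1$. A \emph{node} is a triple
$\nu=(J,w,m)$, where $w$ is a word of length at most $J$ over $\{\pm1,\pm2\}$ and
$m$ is an integer with $|m|\le M_J$. Set
\[
s_w=\prod_i\Big(1+\frac{\zeta(w_i)}2\Big),\qquad
\theta_w=\frac1{\sqrt J}\sum_i\zeta(w_i),
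\]
\[
s_\nu=s_w\Big(1+\frac m{2M_J}\Big),\qquad
\theta_\nu=\theta_w+\frac m{M_J\sqrt J},\qquad
\varphi_\nu=8^{-J}\Big(1+\sum_iw_i8^{-i}\Big).
\]
The prices at $\nu$ are $\mu_\nu=(s_\nu;\,1,\theta_\nu,\varphi_\nu,0)$. Call $\nu$
\emph{active} if $|w|<J$, $|m|<M_J$, $s_w\le4$ and $|\theta_w|\le2$. An active node
satisfies
\begin{equation}\label{eq:range}
2^{-J}\le s_\nu\le6,\qquad|\theta_\nu|\le3,\qquad0<\varphi_\nu<1/6 .
\end{equation}

\emph{The network.} Each active node $\nu=(J,w,m)$ supplies two outcomes
$y_\nu^\pm=(U,b)$, given by
\[
U=\frac12\pm\frac{\epsilon_J}{40s_\nu},\quad
b_1=\frac14-\frac{\theta_\nu^2+\varphi_\nu^2\pm2\epsilon_J}{80},\quad
b_2=\frac14+\frac{\theta_\nu}{40},\quad
b_3=\frac14+\frac{\varphi_\nu}{40},
\]
and $b_4=1-b_1-b_2-b_3$. By \eqref{eq:range}, $U\in[0,1]$ and $b\ge0$. For each
residue $j$ modulo $d$, service event $j$ offers the closure of the set of outcomes
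supplied by all active nodes with $m\equiv j\pmod d$. This is a type II test
network with $d+6$ events. It does not depend on $T$ or $V$.

\begin{lemma}\label{lm:opt}
If $\nu'=(J',w',m')$ is active, then both $y_{\nu'}^+$ and $y_{\nu'}^-$ maximize
$\mu_{\nu'}\cdot y$ over the outcomes of event $m'\bmod d$.
\end{lemma}
\begin{proof}
Let $\nu=(J,w,m)$ be active with $m\equiv m'\pmod d$. Expanding the inner product
gives
\begin{equation}\label{eq:bracket}
\mu_{\nu'}\cdot y_\nu^\pm=A_{\nu'}+\frac1{80}\Big[\pm2\epsilon_J
\Big(\frac{s_{\nu'}}{s_\nu}-1\Big)-(\theta_\nu-\theta_{\nu'})^2
-(\varphi_\nu-\varphi_{\nu'})^2\Big],
\end{equation}
where
$A_{\nu'}=s_{\nu'}/2+(1+\theta_{\nu'}+\varphi_{\nu'})/4+(\theta_{\nu'}^2+\varphi_{\nu'}^2)/80$.
The bracket vanishes for $\nu=\nu'$. We show that it is nonpositive for
$\nu\ne\nu'$; taking the closure does not change the maximum.

Suppose that $(J,w)=(J',w')$. Then $|m-m'|\ge d$, and
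\[
2\epsilon_J\Big|\frac{s_{\nu'}}{s_\nu}-1\Big|
=\frac{2\epsilon_J|m-m'|}{2M_J+m}\le\frac{d|m-m'|}{JM_J^2}
\le(\theta_\nu-\theta_{\nu'})^2 .
\]

Suppose that $(J,w)\ne(J',w')$. We claim that
$|\varphi_\nu-\varphi_{\nu'}|\ge64^{-J}/3$. If $J\ne J'$, this follows from
$\varphi_\nu\in8^{-J}[5/7,9/7]$ and $\varphi_{\nu'}\in8^{-J'}[5/7,9/7]$. If
$J=J'$, pad both words with zeros, and let $i\le J$ be the first position at which
they differ. The distance is then at least $8^{-J}8^{-i}(1-4/7)$, which proves the
claim. By \eqref{eq:range},
\[
2\epsilon_J\Big|\frac{s_{\nu'}}{s_\nu}-1\Big|\le12\cdot2^J\epsilon_J
\le6\cdot2^{-19J}\le\frac{2^{-12J}}9\le(\varphi_\nu-\varphi_{\nu'})^2 .\qedhere
\]
\end{proof}

\emph{The martingale.} Let $C_0=21\cdot2^{60}$ and $x=T/(d^2V)\ge C_0$. Let $J$ be
the largest integer with $21J^22^{60J}\le x$. Write $M=M_J$ and
$\epsilon=\epsilon_J$. Start at the node $(J,\emptyset,0)$ and run $J$ stages of
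$M^2+1$ rounds each. The price vector is always that of the current node.

In each of the first $M^2$ rounds of a stage, proceed as follows. If the current
node $\nu=(J,w,m)$ is active, use event $m\bmod d$ and the pair $y_\nu^\pm$. Draw
a fair sign $\xi$, choose $y_\nu^\xi$, and replace $m$ by $m+\xi$. If the node is
not active, use the idle event and stay there.

The last round of a stage is idle. In it, draw $z\in\{-1,1\}$ with mean $m/M$.
Append to $w$ one of the two letters whose $\zeta$-value is $z$, each with
probability $1/2$. Then reset $m$ to $0$.

The prices form a martingale. In the first $M^2$ rounds they are affine in $m$. In
the last round, the new values $s_w(1+z/2)$ and $\theta_w+z/\sqrt J$ have means
$s_\nu$ and $\theta_\nu$. The new letter has mean zero, so the mean of $\varphi$ is
preserved too.

Given the history before a stage, its value of $z$ has mean zero. These values are
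therefore independent fair signs. At every stage boundary, $\E s_w=1$ and
$\E\theta_w^2\le1$. By Markov's inequality, each stage starts at an active node
with probability at least $1-\frac14-\frac14=\frac12$. By Lemma~\ref{lm:walk}, the
expected number of active rounds is at least $JM^2/4$. The final prices satisfy
$\E\|\lambda_n\|_\infty\le1+\E|\theta_w|\le2$.

\emph{The loss.} In an active round, both $y_\nu^\pm$ are optimal at the current
prices, by Lemma~\ref{lm:opt}. The prices then change by
\[
\xi\Big(\frac{s_w}{2M};\ 0,\ \frac1{M\sqrt J},\ 0,\ 0\Big).
\]
The two outcomes have the same $b_2$. The conditional contribution of the round to
$\Gamma$ is therefore
\[
\frac{s_w}{2M}\cdot\frac{\epsilon}{40s_\nu}\ge\frac\epsilon{120M}.
\]
Idle rounds contribute zero. Hence $\Gamma\ge\epsilon JM/480$.

Apply Lemma~\ref{lm:mart} with $\delta=\epsilon/20$,
$\ell=\lfloor V/\epsilon\rfloor\ge V/(2\epsilon)$ and $n=J(M^2+1)\le2JM^2$.
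Condition \eqref{eq:fit} holds, since $4(V/20+2)\le V$ and
\[
5n\ell+V+1\le\frac{20J^2M^3V}{d}+V+1\le21J^22^{60J}d^2V\le T.
\]
We obtain $\rho+4(q+V+1)\ge VJM/960$. As $JM\ge2^{20}$, this implies
$\max\{\rho,q\}\ge VJM/5000$.

Finally, the maximality of $J$ gives $x\le4C_0J^22^{60J}$, and hence
$\ln x=O(J)$. Thus
\[
(VJM)^3=V^3d^3\,J\cdot J^22^{60J}=\Omega(V^3d^3x\ln x)=\Omega(dTV^2\ln x),
\]
with absolute constants.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{ap:upper}
Fix an action sequence with peak backlog at most $V$, such as the optimal solution
in Definition~\ref{def:V}. Let $(u_r^*,G_r^*)$ be its total outcome in window $r$.
Let $Q_r^*$ be its backlog at the end of that window, with $Q_0^*=0$. Define
\[
\Delta_r=u_r^*-u_r,\qquad D_r=Z_r-Q_r^*-2C_N\one,\qquad
H=V+2C_N,\qquad H'=\min\{H,3W\}.
\]
Since $V\ge1$, we have $H\le(4N+5)V$. Directly from the definitions,
\begin{equation}\label{eq:basic}
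D_0\le0,\qquad Z_r\le D_r+H\one,\qquad|\Delta_r|\le W,\qquad
\|D_r-D_{r-1}\|_\infty\le2W+\sigma\le3W.
\end{equation}
The next three lemmas hold for every admissible choice of $W$, $\sigma$ and $\Phi$.
The first transfers bounds from the plans to the real network.

\begin{lemma}\label{lm:track}
We have $\Reg_T\le\sum_r\Delta_r$. If exactly $r$ windows are complete at time $t$,
then
\[
Q_i(t)\le Z_{r,i}+n\sigma+E_0\qquad\text{for all }i,
\]
where $E_0=4KW$ in delayed mode and $E_0=0$ in immediate mode.
\end{lemma}
\begin{proof}
Unrolling the queue recursion gives
$Q_i(t)=\max_{0\le s\le t}\sum_{\tau=s}^{t-1}g_i(\tau)$. The update of $Z$ gives
$\sum_{j=p+1}^rG_{j,i}\le Z_{r,i}+n\sigma$ for all $p\le r$. In immediate mode the
executed actions are the planned ones, and both claims follow.

In delayed mode, consider a run of consecutive windows. The sum of the executed
outcomes equals the sum of the planned outcomes, plus the sum of those stored at
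the start, minus the sum of those stored at the end. At a window boundary, each
event has exactly $W$ stored actions. The initial ones have maximal utility. So
over the whole horizon the executed utility is at least $\sum_ru_r$, which proves
the first claim.

The slots $s,\dots,t-1$ consist of windows $p+1,\dots,r$, possibly none, and at
most $2W$ other slots. Over those windows, the executed and planned sums of $g_i$
differ by at most $2KW$. Since $2W+2KW\le4KW$, the second claim follows.
\end{proof}

\begin{lemma}\label{lm:window}
For $1\le r\le n$, we have $0\le Y_r-D_r\le H\one$ and
\begin{equation}\label{eq:window}
\Delta_r+\nabla\Phi(Y_r)\cdot(D_r-D_{r-1}+\sigma\one)\le0 .
\end{equation}
\end{lemma}
\begin{proof}
Rounding changes at most $N+1$ summands, so $\|G_r-\bar G_r\|_\infty\le C_N$.
Therefore $Y_r\le Z_r\le Y_r+2C_N\one$. Together with $0\le Q^*_r\le V\one$, this
proves the first claim.

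By first-order optimality in \eqref{eq:plan}, the point $(\bar u_r,\bar G_r)$
maximizes $u-\lambda_r\cdot G$ over $\sum_{t\in I_r}\conv\mathcal X_{\omega_t}$.
Each of its summands then maximizes the same linear function over its own set.
Rounding preserves this property. Hence
$\Delta_r\le\lambda_r\cdot(G_r^*-G_r)$.

The queue recursion gives $G_r^*\le Q_r^*-Q_{r-1}^*$. If $\lambda_{r,i}>0$, then
$Z_{r,i}\ge Y_{r,i}>0$, and so $G_{r,i}=Z_{r,i}-Z_{r-1,i}+\sigma$. Substituting
these two facts and using $\lambda_r\ge0$ gives \eqref{eq:window}.
\end{proof}

\begin{lemma}\label{lm:taylor}
Let $\chi:\R\to\R$ be convex and differentiable, with $\chi'$ being
$\vartheta$-Lipschitz on $(-\infty,Y_{r,i}]$. Then
\[
\chi(D_{r,i})-\chi(D_{r-1,i})\le\chi'(Y_{r,i})(D_{r,i}-D_{r-1,i})+\vartheta HH'.
\]
\end{lemma}
\begin{proof}
Write $y=Y_{r,i}$, $z=D_{r,i}$ and $z'=D_{r-1,i}$, so that $0\le y-z\le H$. We
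have
\[
\chi(z)\le\chi(y)+\chi'(y)(z-y)+\vartheta H^2/2,\qquad
\chi(z')\ge\chi(y)+\chi'(y)(z'-y).
\]
Subtracting proves the inequality with error $\vartheta H^2/2$, however large the
step $z-z'$ is. Alternatively, convexity and \eqref{eq:basic} give
\[
\chi(z)-\chi(z')\le\chi'(z)(z-z')\le\chi'(y)(z-z')+3\vartheta HW.
\]
Take the smaller error.
\end{proof}

We now specify the penalty. Let $L\ge12H$ and $0<\kappa\le1$, and put
\[
v=\frac HL\le\frac1{12},\qquad\beta=\frac{H'}L,\qquad
\sigma=4v\beta L=\frac{4HH'}L\le W.
\]
Let $\psi(y)=e^y-1-y$ for $y\ge0$ and $\psi(y)=0$ for $y<0$. Define
\begin{equation}\label{eq:Phi}
f(z)=\frac\kappa N\sum_{i=1}^N\psi(z_i/L),\qquad
\Phi(z)=\frac W\beta\int_0^{f(z)}\frac{dy}{\max\{1-y,v\}} .
\end{equation}
The integrand is positive, continuous and nondecreasing, so $\Phi$ has all the
properties required of a penalty.

\begin{lemma}\label{lm:barrier}
With the penalty \eqref{eq:Phi}, for all $i$ and $t$,
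\[
\Reg_T\le\frac{2\kappa TH}L,\qquad
Q_i(t)\le L\ln\frac{4N}\kappa+H+\frac{8THH'}{WL}+E_0 .
\]
\end{lemma}
\begin{proof}
Define
\[
\eta_r=1-f(D_r),\quad p_r=\max\{1-f(Y_r),v\},\quad
\gamma_r=\frac{\beta\Delta_r}W,\quad
S_r=\frac\kappa N\sum_i\psi'(Y_{r,i}/L).
\]
Then $\eta_0=1$, $\eta_r\le1$, $|\gamma_r|\le\beta$ and
$S_r=L\|\nabla f(Y_r)\|_1$. Since $\psi'\ge\psi$ and $Y_r\ge D_r$,
\begin{equation}\label{eq:S}
S_r\ge f(Y_r)\ge f(D_r).
\end{equation}
Multiplying \eqref{eq:window} by $\beta p_r/W$ gives
\begin{equation}\label{eq:one}
p_r\gamma_r+\nabla f(Y_r)\cdot(D_r-D_{r-1})+4v\beta S_r\le0 .
\end{equation}
For $y\ge0$, the function $\psi'$ is Lipschitz on $(-\infty,y]$ with constant
$e^y=\psi'(y)+1$. Applying Lemma~\ref{lm:taylor} to each term of $f$ gives
\begin{equation}\label{eq:two}
\eta_{r-1}-\eta_r\le\nabla f(Y_r)\cdot(D_r-D_{r-1})+v\beta(S_r+\kappa).
\end{equation}

Next we show that
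\begin{equation}\label{eq:three}
|p_r-\eta_r^+|\le2vS_r .
\end{equation}
Let $A=[1-f(Y_r)]^+$. Convexity and Lemma~\ref{lm:window} give
$0\le f(Y_r)-f(D_r)\le vS_r$, so $\eta_r^+\in[A,A+vS_r]$. If $f(Y_r)\le1-v$, then
$p_r=A$. Otherwise $S_r\ge1/2$ by \eqref{eq:S}, and $A\le p_r=v\le2vS_r$. In
either case, both $p_r$ and $\eta_r^+$ lie in $[A,A+2vS_r]$.

Combining \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three}, we find
\[
\eta_{r-1}-\eta_r\le-\eta_r^+\gamma_r+v\beta(\kappa-S_r).
\]
By \eqref{eq:S}, $1\le\eta_r^++S_r$. As $\kappa\le1$, this gives
$\kappa-S_r\le\kappa\eta_r^+$. Therefore
\begin{equation}\label{eq:rec}
\eta_{r-1}\le\eta_r+\eta_r^+(\kappa v\beta-\gamma_r).
\end{equation}
If $\eta_r\le0$, then \eqref{eq:rec} forces $\eta_{r-1}\le0$. Since $\eta_0=1$,
every $\eta_r$ is positive.

Now \eqref{eq:rec} gives $\eta_{r-1}\le\eta_r\exp(\kappa v\beta-\gamma_r)$.
Multiplying over $r$ and using $\eta_n\le1$, we get
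$\sum_r\gamma_r\le n\kappa v\beta$. Hence
$\sum_r\Delta_r\le nW\kappa v\le2\kappa TH/L$.

Positivity of $\eta_r$ also gives $\psi(D_{r,i}/L)<N/\kappa$. Since
$\psi(y)\ge e^y/2-1$ for all $y$, we get $D_{r,i}\le L\ln(4N/\kappa)$. Both claims
now follow from \eqref{eq:basic}, Lemma~\ref{lm:track} and $n\le2T/W$.
\end{proof}

It remains to choose $W$, $L$ and $\kappa$.

\emph{Case 1: $K\ge\sqrt{T/V}$.} Here $F=\sqrt{TV}$, and we use immediate mode.
Thus $W=1$, $H'=3$ and $E_0=0$. Take $\kappa=1$ and $L=12H\sqrt{T/V}$.
Lemma~\ref{lm:barrier} gives $\Reg_T\le F/6$ and
$Q_i(t)\le L\ln(4N)+H+2F=O(F)$.

\emph{Case 2: $K<\sqrt{T/V}$.} Put $x=T/(K^2V)>1$, so that $\Lambda=1+\ln x$ and
$F=KV(x\Lambda)^{1/3}$. Use delayed mode with
\[
W=\lceil F/K\rceil,\qquad\kappa=\frac VW,\qquad L=\frac{24HF}{V\Lambda}.
\]
Since $1\le\Lambda\le x$, we have $V\le F/K\le Vx\le T$. It follows that
$W\le T$, $W\le2F/K$ and $1/(2x)\le\kappa\le1$. Since $x/\Lambda^2\ge e/4$, we
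have $F/(V\Lambda)=K(x/\Lambda^2)^{1/3}\ge1/2$, and so $L\ge12H$. The parameters
are therefore admissible.

Using $F^3=KTV^2\Lambda$, we obtain
\[
\frac{TVH}{WL}\le\frac{KTV^2\Lambda}{24F^2}=\frac F{24}.
\]
Lemma~\ref{lm:barrier} gives $\Reg_T\le F/12$ and
\[
Q_i(t)\le L\ln(8Nx)+H+\frac{HF}{3V}+8F=O(F),
\]
because $H=O(V)$, $L=O(F/\Lambda)$ and $\ln(8Nx)=O(\Lambda)$. Summing over the $N$
queues proves the theorem.\qed

\medskip
\noindent\textbf{Remark:} Keep $W$ and $L$, but take $\kappa=1/T$. Then
Lemma~\ref{lm:barrier} gives $\Reg_T\le1$. If $K$ is fixed and
$V\le T^{1-\delta}$, then $\ln(4N/\kappa)=O(\Lambda)$, so the queue length is still
$O(F)$. This proves the second fact stated after Theorem~\ref{thm:upper}.

\section{Proof of Theorem \ref{thm:sum}}\label{ap:sum}
We keep the notation of Appendix~\ref{ap:upper}. Take $\sigma=0$, $L=F_0$ and
\[
\Phi(z)=c\sum_{i=1}^N\chi(z_i),\qquad\chi(y)=\int_0^{y^+}\min\{s/L,1\}\,ds .
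\]
The derivative $\chi'$ is $(1/L)$-Lipschitz, and $\chi(y)\ge y-L/2$.
Lemmas~\ref{lm:window} and~\ref{lm:taylor} give
\[
\Delta_r+\Phi(D_r)-\Phi(D_{r-1})\le cNHH'/L.
\]
Sum over $r$, and note that $\Phi(D_0)=0$. By Lemma~\ref{lm:track} and
\eqref{eq:basic}, $Q_i(T)\le\chi(D_{n,i})+L/2+H+E_0$. Hence
\[
\Reg_T+c\|Q(T)\|_1\le cN\Big(\frac{2THH'}{WF_0}+\frac{F_0}2+H+E_0\Big).
\]
Recall that $H=O(V)$ and $V\le F_0$.

If $K\ge\sqrt{T/V}$, use immediate mode. Then $H'=3$, $E_0=0$ and $F_0^2=TV$, so
the right side is $O(F_0)$.

Otherwise use delayed mode with $W=\lceil F_0/K\rceil$, which lies between $V$ and
$T$. Then $E_0\le8F_0$, and the first term in the parentheses is at most
$2KTH^2/F_0^2=O(F_0)$.\qed

\begin{thebibliography}{99}
\bibitem{LM} Q. Liang and E. Modiano, ``Network utility maximization in
adversarial environments,'' arXiv:1712.08672, 2017.
\bibitem{AQT} A. Borodin, J. Kleinberg, P. Raghavan, M. Sudan, and D. P.
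Williamson, ``Adversarial queuing theory,'' \emph{J. ACM}, vol. 48, 2001.
\bibitem{AZ1} M. Andrews and L. Zhang, ``Scheduling over a time-varying
user-dependent channel with applications to high-speed wireless data,''
\emph{J. ACM}, vol. 52, 2005.
\bibitem{AZ2} M. Andrews and L. Zhang, ``Scheduling over nonstationary wireless
channels with finite rate sets,'' \emph{IEEE/ACM Trans. Netw.}, vol. 14, 2006.
\bibitem{Neely} M. J. Neely, ``Universal scheduling for networks with arbitrary
traffic, channels, and mobility,'' in \emph{Proc. IEEE CDC}, 2010.
\bibitem{LM2} Q. Liang and E. Modiano, ``Minimizing queue length regret under
adversarial network models,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol. 2,
2018.
\bibitem{DH} Y. Dai and L. Huang, ``Adversarial network optimization under bandit
feedback: Maximizing utility in non-stationary multi-hop networks,''
arXiv:2408.16215, 2024.
\bibitem{Rote} G. Rote, ``Pursuit-evasion with imprecise target location,'' in
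\emph{Proc. ACM-SIAM SODA}, 2003.
\bibitem{Rock} R. T. Rockafellar, ``Augmented Lagrangians and applications of the
proximal point algorithm in convex programming,'' \emph{Math. Oper. Res.}, vol. 1,
1976.
\bibitem{TB} P. Tseng and D. P. Bertsekas, ``On the convergence of the exponential
multiplier method for convex programming,'' \emph{Math. Program.}, vol. 60, 1993.
\bibitem{LXZ} H. Liu, X. Xiao, and L. Zhang, ``Augmented Lagrangian methods for
time-varying constrained online convex optimization,'' arXiv:2205.09571, 2022.
\bibitem{SV} A. Sinha and R. Vaze, ``Optimal algorithms for online convex
optimization with adversarial constraints,'' in \emph{Proc. NeurIPS}, 2024.
\bibitem{Starr} R. M. Starr, ``Quasi-equilibria in markets with non-convex
preferences,'' \emph{Econometrica}, vol. 37, 1969.
\bibitem{MZ} J.-F. Mertens and S. Zamir, ``The maximal variation of a bounded
martingale,'' \emph{Israel J. Math.}, vol. 27, 1977.
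\end{thebibliography}
\end{document}
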